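# Polygon scheduling with small slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $r$ irregular polygons with altogether $M$ vertices at integer points of one circle of integer length $A$. Can the polygons be rotated so that all distances between adjacent vertices are at least, or at most, a given integer $z$? The known decomposition into local regions answers this by solving $O(M^{2r-2})$ subproblems. We determine, in terms of the slack $d=|A-Mz|$, how far $r$ can be removed from the exponent.

For every $\varepsilon>0$ the two problems are W[1]-hard and W[2]-hard in $r$, respectively, already for $d\le M^{\varepsilon}$. This range is sharp: both can be solved in time $(d+2)^{F(r)}L^{O(1)}$, where $L$ is the input length and $F$ is computable. Without a restriction on the slack, the hardness extends to approximation within a factor $M^{1-\varepsilon}$. Furthermore, finding an optimal local region is W[1]-hard for the unweighted sum of $p$th powers of the distances, for every fixed $p<0$ or $p>1$.

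*Keywords:* Cyclic scheduling; Parameterized complexity; Roots of unity

## 1. Introduction

Suppose that $r$ train routes share a track and that each route repeats a fixed pattern of departures. If the period is drawn as a circle, each pattern becomes an inscribed polygon, and a timetable is a choice of one rotation per polygon. The smallest distance between adjacent vertices is the safety interval, and the largest is the maximum waiting time.

Regular polygons were studied by Guldan [14] and Burkard [9], and two irregular polygons by Brucker and Meyer [7]. Brucker et al. [6] proved NP-hardness when $r$ is part of the input, and divided the schedules into local regions on which the problem is convex.

Hurink [15] showed that nondegenerate polygons with $m_1,\dots,m_r$ vertices have exactly
$$\Big(\prod_{i=1}^r m_i\Big)\prod_{i=1}^{r-2}(M-i),\qquad M=m_1+\dots+m_r, \tag{1.1}$$
local regions. For fixed $r$ and polygons of equal size this number has order $M^{2r-2}$. Since a track typically carries few routes and many trains, one would like a method whose exponent does not depend on $r$.

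Hardness with respect to the number of shifted objects is known for related problems. Bodlaender and van der Wegen [4] proved W[1]- and W[2]-completeness for chains of jobs with exact delays, and Bulteau et al. [8] proved W[1]-hardness for consensus problems on circular strings. Our first two reductions are circular counterparts of those in [4].

In this work we locate the point where the hardness begins, for one circle, equal weights and integer data. If all distances are to be at least $z$, or at most $z$, then the timetable has $d=|A-Mz|$ time units to spare. We show that every positive power of $M$ is enough slack to make the problem hard. In contrast, for $d=M^{o(1)}$ the exponent becomes independent of $r$. To our knowledge this was not known even for $d=0$, where the question is whether translates of $r$ given sets partition a cyclic group.

The algorithm rests on an alternative. Either some two polygons have few possible relative positions, or the problem splits into a sparse part and a part which must cancel exactly. This resembles the alternative between few matches and almost periodicity for two strings, due to Bringmann et al. [5]. Our proof for $r$ polygons is algebraic.

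Section 2 fixes the notation. Section 3 contains the lower bounds, including those for approximation and for the other criterion functions of [15]. In Section 4 we give the matching algorithm. Open questions are collected in Section 5.

## 2. Formulation of the problem

A polygon is a nonempty subset of $\mathbb Z_A$, regarded as a set of points on a circle of length $A$. A *schedule* $t\in[\mathbb R/A]^r$ moves polygon $P_i$ to $P_i+t_i$, where $r\ge2$. It determines distances $u_1,\dots,u_M$ between adjacent vertices, with sum $A$. Coinciding vertices have distance zero. A *local region* consists of the schedules with a given cyclic order of the vertices.

For finite $p<0$ or $p>1$ we minimize $f(t)=\sum_k u_k^p$, where $0^p=\infty$ for $p<0$. For $p=-\infty$ we maximize $\min_k u_k$, and for $p=\infty$ we minimize $\max_k u_k$. The last two criteria lead to the following decision problem.

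**Headway problem.** *Given are polygons $P_1,\dots,P_r$ and an integer $z$ with $1\le z\le A$. The max min version asks for a schedule with all distances at least $z$. The min max version asks for a schedule with all distances at most $z$.*

Such a schedule is called *feasible*. The *slack* is $d=A-Mz$ in the first version and $d=Mz-A$ in the second. We assume $d\ge0$, since otherwise there is no feasible schedule.

Rounding down is monotone and commutes with integer translations. Hence, if $t$ is feasible, so is $(\lfloor t_1\rfloor,\dots,\lfloor t_r\rfloor)$, and it suffices to consider integer schedules. We may also assume that the circle is short.

**Lemma 2.1.** *A headway problem can be reduced in polynomial time to one with the same $r$, $M$, $d$ and with $z\le 6d+1$, hence $A\le 7M(d+1)$.*

**Proof.** Let $z>z':=6d+1$. Rotate each polygon so that it has a vertex at $0$, take all coordinates in $[0,A)$, and fix $t_1=0$. In a feasible schedule the deviations of the distances from $z$ have the same sign, and their absolute values add up to $d$. Therefore all vertex coordinates and all shifts have the form $kz+e$ with $k\in\mathbb Z$ and $|e|\le d$. So does $A$. If some vertex is not of this form, the answer is negative. Otherwise replace each number $kz+e$ by $kz'+e$.

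Feasibility is determined by the signs of the numbers $v+t_i-w-t_j+\lambda A-\mu z$, where $v\in P_i$, $w\in P_j$, $\lambda\in\{-2,\dots,2\}$ and $\mu\in\{0,1\}$. Each has the form $kz+e$ with $|e|\le 6d$, so its sign is unchanged by the replacement. The same argument leads back from $z'$ to $z$. □

We write $L$ for the binary input length. The letter $F$ denotes a computable function, not always the same, and exponents $O(1)$ are absolute constants. A problem is *fixed parameter tractable* if it can be solved in time $F(r)L^{O(1)}$.

We use the facts that Clique and Dominating Set are NP-hard, and that they are W[1]-hard and W[2]-hard, respectively, in the solution size [12]. The exponential time hypothesis, whose refutation has recently been reported (see [17]), is not needed.

## 3. Lower bounds

Throughout this section we are given a graph on $\{1,\dots,n\}$ and an integer $k$ with $2\le k\le n$. We construct $r=k+1$ polygons $P_0,\dots,P_k$ and always fix $t_0=0$.

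We use the standard labeling $\beta(v)=v+2nv^2$ and put $S=\beta(n)$. For $v\ne w$ the difference $\beta(w)-\beta(v)$ determines $w-v$ and $w^2-v^2$, and hence the pair $(v,w)$. Define
$$D_{0j}=\{\beta(1),\dots,\beta(n)\},\qquad D_{ij}=\{\beta(w)-\beta(v)\mid v,w\text{ adjacent}\}\quad(i\ge1).$$
Then the solutions of
$$n_0=0,\qquad n_j-n_i\in D_{ij}\quad(0\le i<j\le k) \tag{3.1}$$
are exactly the label sequences of the ordered $k$-cliques. This remains true modulo $2S+1$.

### 3.1. Polynomial slack

**Theorem 3.1.** *For every fixed $\varepsilon>0$ the headway problem with $z=1$ and $d\le M^\varepsilon$ is NP-hard. With parameter $r$, its max min version is W[1]-hard and its min max version is W[2]-hard.*

**Proof.** In the max min version the shifted polygons have to be disjoint. Number the triples $(i,j,c)$ with $0\le i<j\le k$, $|c|\le S$ and $c\notin D_{ij}$ from $1$ to $T$. For the $l$th triple give $P_i$ the vertex $5Sl+c$ and $P_j$ the vertex $5Sl$. Put $W=5S(T+1)$ and let $A>2W+S$. Each of $P_1,\dots,P_k$ also gets the vertices $0$ and $W$, and $P_0$ gets $W+S+1,\dots,A-1$.

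The last group of vertices forces $0\le t_j\le S$ for all $j$. For such shifts a vertex belonging to a triple can only meet the other vertex of that triple, and it does so iff $t_j-t_i=c$. The vertices $0$ and $W$ cause a collision only if $t_i=t_j$ for some $1\le i<j$, which (3.1) excludes anyway. Thus feasibility is equivalent to (3.1). The slack is $W+S+1-2T-2k\ge0$.

In the min max version the shifted polygons have to cover $\mathbb Z_A$. Let $\Gamma(v)$ be the closed neighborhood of $v$, let $A>2nS$, and put
$$P_0=\mathbb Z_A\setminus\{n\beta(1),\dots,n\beta(n)\},$$
$$P_1=\dots=P_k=\{n\beta(w)-v\mid 1\le v\le n,\ w\in\Gamma(v)\}.$$
A shift $t_j$ covers the hole $n\beta(u)$ iff $t_j\equiv n(\beta(u)-\beta(w))+v$ for some $v$ and some $w\in\Gamma(v)$. The right-hand side lies in $[-nS,nS]$, so $t_j$ determines $v$ and $\beta(u)-\beta(w)$.

If this difference is zero, then $t_j=v$, and exactly the holes of $\Gamma(v)$ are covered. Otherwise the difference determines $u$, and only one hole is covered. Hence a cover exists iff there is a dominating set with at most $k$ nodes. The slack lies between $0$ and $kn^2$.

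In both constructions $d$ is polynomial in $n$ and independent of $A$, while $M\ge A-d$. A polynomially large $A$ gives $d\le M^\varepsilon$. □

### 3.2. Approximate solutions

Both criteria can be approximated within a factor $M$. For $p=\infty$ every schedule will do, since the optimum is at least $A/M$.

For $p=-\infty$ insert the polygons one at a time. At most $M^2/4$ shifts of the new polygon cause a collision, so some shift keeps it at distance at least $2A/M^2$ from the earlier vertices. The optimum exceeds neither $A/M$ nor the least distance within one polygon, which gives the claim. The exponent of $M$ cannot be lowered.

**Theorem 3.2.** *For every fixed $\varepsilon\in(0,1)$ it is NP-hard to approximate the optimal value within a factor $M^{1-\varepsilon}$ for $p=\pm\infty$. With parameter $r$, this is W[1]-hard for $p=-\infty$ and W[2]-hard for $p=\infty$.*

**Proof.** Take an instance from Theorem 3.1 and put $K=(6rM)^{\lceil1/\varepsilon\rceil+1}$. We stretch the circle by a factor $U$ and replace each vertex by a cluster.

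Any $r$ points on a circle of length $1$ leave an open arc of length $1/r$ empty. After a common rotation, a schedule of the new instance therefore has shifts $U(n_i+\theta_i)$ with integers $n_i$ and $0\le\theta_i\le1-1/r$. We regard $(n_i)$ as a schedule of the old instance.

For $p=\infty$ let $U=K$ and replace $v$ by $vK+\{0,\dots,K-1\}$. A feasible old schedule gives maximum distance $1$. If there is none, then $(n_i)$ misses some point $x$. No new vertex then lies strictly between $(x+1-1/r)K$ and $(x+1)K$, so some distance is at least $K/r$.

For $p=-\infty$ let $U=6rK^2$. Choose distinct primes $q_0,\dots,q_k\in[K,2K]$, which exist by Chebyshev's estimates. Replace $v\in P_i$ by
$$vU+\big(q_i\mathbb Z\cap[0,U-K]\big).$$
A feasible old schedule gives minimum distance at least $K$. If there is none, then vertices of two polygons $P_i,P_j$ coincide under $(n_i)$. The intervals of length $U-K$ carrying their clusters overlap in length at least $U/r-K\ge q_iq_j+1$. Move one cluster by at most $1/2$ to make the offset an integer. By the Chinese remainder theorem the clusters now have a common point. So some distance was at most $1/2$.

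The new instances have $M'\le6rKM$ vertices. In both cases the two possible values differ by a factor of at least $K/r>(M')^{1-\varepsilon}$. □

### 3.3. Almost regular timetables

For every criterion the best conceivable timetable is a regular $M$-gon. One might hope that problems which come very close to it are easy. The next construction shows that they are not.

**Theorem 3.3.** *Fix $p$ with $-\infty\le p<0$ or $1<p\le\infty$. Finding a local region which contains an optimal schedule is W[1]-hard in $r$. This holds even if a schedule is given whose distances all differ from $A/M$ by at most $2^{1-M}A/M$.*

**Proof.** We may assume that $n$ is large in terms of $p$. Form a word from the following parts, in this order:

1. the letters $1\,2\cdots k$;
2. for each pair $0\le i<j\le k$, two blocks $0\,i\,j\,0$, one with sign $+1$ and one with sign $-1$;
3. the letters $k\cdots2\,1$;
4. as many zeros as there are letters so far.

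Let $\Pi$ be its length. Write the word $2S+1$ times around the circle, numbering the copies by $\nu\in\mathbb Z_{2S+1}$. Each letter $i$ is a vertex of $P_i$, and consecutive letters have distance $Z=2^M$, where $M=\Pi(2S+1)$. We call these positions *slots*.

Now consider a block $0\,i\,j\,0$ with sign $\sigma$ in copy $\nu$. Displace its second vertex by $\sigma$ if $\nu\notin D_{ij}$ modulo $2S+1$. Displace its third vertex by $-\sigma$ if $\nu=0$. Let $C$ be the total number of displaced vertices. We write all distances as $Z+\delta$. The schedule $t=0$ has $|\delta|\le2$, as required.

Consider any schedule with $|\delta|\le Z/(8M)$ throughout. Its vertices lie within $Z/8$ of pairwise different slots, so rounding gives a partition of the slots into translates of the undisplaced polygons. Modulo $\Pi$, the slots left free by $P_0$ lie in the first half of the word. The polygon $P_1$ originally occupies the first and the last of them, and no other pair of free slots has this clockwise distance. Hence $P_1$ is shifted by a multiple of $\Pi$ slots. The same argument then applies to $P_2,\dots,P_k$ in turn. Thus
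$$t_i=n_i\Pi Z+x_i,\qquad |x_i|\le Z/8,\qquad n_0=x_0=0,$$
and the residues $n_i$ can be read from the cyclic order.

Two displaced vertices meet in a block of the pair $(i,j)$ iff this pair violates (3.1) modulo $2S+1$. In that case the values $\delta$ in the two blocks concerned are
$$(1+x_i,\ -2+x_j-x_i,\ 1-x_j)\quad\text{and}\quad(-1+x_i,\ 2+x_j-x_i,\ -1-x_j). \tag{3.2}$$
In $\sum\delta^2$ the terms linear in $x$ cancel between blocks of opposite sign. If $\kappa$ pairs are violated, we obtain
$$\sum\delta^2\ge2C+4\kappa,\qquad\text{with equality for }x=0. \tag{3.3}$$

Assume that there is a $k$-clique. It gives a schedule with $|\delta|\le1$ and $\sum\delta^2=2C$. We show that every optimal schedule has the above form with $\kappa=0$, and so reveals a clique.

For $p=-\infty$ an optimal schedule has $\delta\ge-1$ throughout, and for $p=\infty$ it has $\delta\le1$. Since $\sum\delta=0$, in both cases $|\delta|\le M\le Z/(8M)$. Three of the numbers in (3.2) have sum $-4$, and the other three have sum $4$. Hence no pair is violated.

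For finite $p$ we have
$$f(t)=MZ^p+Z^p\sum\varphi(\delta/Z),\qquad \varphi(y)=(1+y)^p-1-py.$$
The function $\varphi$ is convex and nonnegative, and $\varphi(y)=\binom p2y^2(1+O(|y|))$ near $0$. Comparison with the schedule of the clique first gives $|\delta|=O(\sqrt M)$ for an optimal schedule, and then $\sum\delta^2\le2C+O(M^{3/2}/Z)<2C+1$. By (3.3), $\kappa=0$. □

For $p=\pm\infty$ the proof shows that the headway problem with $z=Z\pm1$ is feasible iff there is a $k$-clique. Here $d=M$, whereas $d/z$ is exponentially small. So slack has to be counted in time units and not in headways.

## 4. The structure of problems with small slack

We now show that the bound $M^\varepsilon$ in Theorem 3.1 is sharp. It is convenient to treat both versions at once.

**Shift problem.** *Given are functions $a_1,\dots,a_r:\mathbb Z_N\to\mathbb Z$ whose values have at most $B$ bits and total sum $d\ge0$. Find $t\in\mathbb Z_N^r$ such that*
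$$a_t(x):=\sum_i a_i(x-t_i)\ge0\quad\text{for all }x,$$
*or report that none exists.*

For a solution $t$ the function $a_t$ has at most $d$ nonzero values. If we know that $t_i-t_j=\gamma$, we can *merge* $a_i$ and $a_j$ into the function $a_j(x)+a_i(x-\gamma)$. This lowers $r$ and preserves $d$.

Let $\zeta=\exp(2\pi\sqrt{-1}/N)$ and $\hat a(s)=\sum_xa(x)\zeta^{sx}$ for $s\in\mathbb Z$. Then
$$\hat a_t(s)=\sum_i\zeta^{st_i}\hat a_i(s). \tag{4.1}$$
Elements of $\mathbb Z[\zeta]$ are stored as integer combinations of powers of $\zeta$.

### 4.1. Candidates for a relative position

An *exponential polynomial* is a finite sum $e(s)=\sum_w R_w(s)w^s$ with distinct bases $w\in\mathbb C^*$ and nonzero polynomials $R_w$. Its *order* is $\sum_w(1+\deg R_w)$. The empty sum has order $0$. We use two standard facts about linear recurrences.

**(E1)** If an exponential polynomial of order at most $n$ vanishes at $n$ consecutive integers, it is the empty sum.

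**(E2)** Let a sequence $u$ on an interval satisfy $\sum_{l=0}^n\lambda_lu(s+l)=0$ wherever this is defined, with $\Lambda=\sum_l\lambda_lX^l\neq0$. After $n$ places are deleted at each end, $u$ agrees with an exponential polynomial. Its bases are roots of $\Lambda$, and $1+\deg R_w$ is at most the multiplicity of $w$.

For $r\ge2$ put
$$R=\binom r2,\qquad \ell=2r^3(d+1),$$
$$J^+=\{0,\dots,\ell+2rd-1\},\qquad J=\{rd,\dots,rd+\ell-1\}.$$
Consider sequences $c_1,\dots,c_r:J^+\to\mathbb C$.

**Property tame.** There are exponential polynomials $e_1,\dots,e_r$ of total order at most $d$ such that, outside a set of at most $R$ places $s\in J$, we have $c_i(s)=e_i(s)$ on $J$ for all $i$.

For $(\eta,y)\in(\mathbb C^*)^{2r}$ put
$$u(s)=\sum_i\eta_iy_i^sc_i(s).$$
Let $H$ be the matrix with rows $(u(s),\dots,u(s+d))$, where $s,s+d\in J^+$. Let $V$ be the algebraic subset of $(\mathbb C^*)^{2r}$ on which $H$ has rank at most $d$.

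In the following proof a Wronskian is regarded as a polynomial in the exponent. This device is used by Reznick [18] for powers of polynomials.

**Lemma 4.1.** *If $c_1,\dots,c_r$ are not tame, then on each irreducible component of $V$ some quotient $y_i/y_j$ with $i\ne j$ is constant.*

**Proof.** Suppose that no quotient is constant on some component. Near a general smooth point of it we can choose a holomorphic curve $(\eta(\tau),y(\tau))$ in $V$ along which the numbers $\rho_i=y_i'/y_i$ are pairwise different. On a smaller disc $H$ has constant rank. There it has a holomorphic, nowhere vanishing kernel vector $(\lambda_0,\dots,\lambda_d)$.

Let $\Lambda$ be the corresponding polynomial in the shift operator, so that $\Lambda u=0$, and let $\partial=d/d\tau$. Differentiating $\Lambda^m\partial^{m-1}u=0$ and applying $\Lambda$ once more gives $\Lambda^{m+1}\partial^mu=0$. Thus $u,\partial u,\dots,\partial^{r-1}u$ all satisfy the recurrence $\Lambda^r$, taken with $rd+1$ terms. By (E2) they are exponential polynomials on $J$.

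On the other hand,
$$\partial^mu(s)=\sum_iQ_{im}(s)\,\eta_iy_i^sc_i(s),\qquad 0\le m<r,$$
where $Q_{im}$ is a polynomial in $s$ of degree at most $m$ whose coefficient of $s^m$ is $\rho_i^m$. Fix a parameter $\tau_0$. The polynomial $W=\det(Q_{im})$ has degree exactly $R$, since its coefficient of $s^R$ is the Vandermonde determinant of the $\rho_i$. All cofactors have degree at most $R$, and $\Lambda$ has at most $d$ roots. Cramer's rule therefore gives
$$W(s)c_i(s)=E_i(s)\qquad(s\in J), \tag{4.2}$$
where $E_i$ is an exponential polynomial of order at most $(r+R)d$.

Keep $W$ and the $E_i$ fixed. Since no quotient is constant on the curve, there is a parameter $\tau_1$ at which the exponential polynomials $y_i^sE_i(s)$, $i=1,\dots,r$, have pairwise disjoint sets of bases. At $\tau_1$ the sequence $u$ agrees on $J$ with an exponential polynomial $E$ of order at most $d$. Hence
$$\sum_i\eta_iy_i^sE_i(s)=W(s)E(s)\qquad(s\in J).$$
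The difference of the two sides has order at most $(r+1)(r+R)d\le\ell$. By (E1) the two sides agree base by base.

It follows that $W$ divides all coefficient polynomials of each $E_i$, and that the quotients $e_i=E_i/W$ have total order at most $d$. By (4.2), $c_i(s)=e_i(s)$ for all $s\in J$ with $W(s)\ne0$. So the sequences are tame, a contradiction. □

To compute the constant quotients we use the projection theorem of Collins [10] (see [1, Chapters 5 and 11]), which reads as follows. Start with finitely many real polynomials in $x_1,\dots,x_n$. Eliminate $x_n,\dots,x_2$ in turn, each time passing to the coefficients and the principal subresultant coefficients formed from the truncations of the current polynomials and their derivatives. Let $I$ be an open interval containing no root of the resulting nonzero polynomials in $x_1$. Then $I\times\mathbb R^{n-1}$ splits into cells on which the given polynomials have constant signs, and each cell is homeomorphic to some $I\times\mathbb R^m$ by a map preserving $x_1$.

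**Lemma 4.2.** *Let $c_1,\dots,c_r$ have values in $\mathbb Z[\zeta]$ with $B$-bit coefficients, and suppose that they are not tame. In time $(d+2)^{F(r)}(N+B)^{O(1)}$ one can list at most $(d+2)^{F(r)}$ triples $(i,j,\gamma)$, $i\ne j$, with the following property. Whenever $(\eta,y)\in V$ and all $y_i$ are powers of $\zeta$, some listed triple satisfies $y_i/y_j=\zeta^\gamma$.*

**Proof.** Fix $i\ne j$. Use the $4r$ real coordinates of $(\eta,y)$ and a further real variable $x_1$. The conditions
$$\det(H^*H)=0,\qquad \prod_m|\eta_my_m|^2\ne0,\qquad x_1|y_j|^2=\operatorname{Re}(y_i\bar y_j)$$
describe a homeomorphic copy of $V$. Apply the projection theorem, and list $(i,j,\gamma)$ whenever $\cos(2\pi\gamma/N)$ is a root of one of the resulting nonzero polynomials.

Suppose that $y_i/y_j=\zeta^\gamma$ on a component of $V$. Removing the other components leaves a nonempty open subset of $V$ on which $x_1=\cos(2\pi\gamma/N)$. Over an interval $I$ without roots, however, $x_1$ is nowhere locally constant on any cell. Hence $(i,j,\gamma)$ is listed. By Lemma 4.1, the lists for all pairs together have the required property.

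The initial degrees are polynomial in $r$ and $d$. Each of the $4r$ elimination steps forms determinants whose number and size are polynomial in the current number of polynomials and their degree. Thus the number of polynomials, their degrees and their numbers of monomials stay below $(d+2)^{F(r)}$. Each root yields at most two residues $\gamma$, which bounds the length of the list.

A determinant can be computed by polynomially many ring operations without division [2]. All coefficients are integer combinations of $4N$th roots of unity, with at most $(d+2)^{F(r)}(B+\log N)$ bits. A ring operation or a zero test takes time polynomial in $N$ and this number of bits. □

### 4.2. Exact cancellation

Even without slack we cannot afford to list all feasible schedules. For example, $r$ regular $m$-gons can be combined into a regular $rm$-gon by $(r-1)!\,m^{r-1}$ schedules with $t_1=0$. We will search for systems of congruences instead.

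Let $\omega$ be a primitive $n$th root of unity. A solution $t\in\mathbb Z_n^k$ of
$$\alpha_1\omega^{t_1}+\dots+\alpha_k\omega^{t_k}=0 \tag{4.3}$$
is *minimal* if no proper nonempty subsum vanishes. Schlickewei [19] and Evertse [13] bounded the number of minimal solutions with $t_1=0$ by a function of $k$. We also have to find them. For this we adjoin Galois conjugates of the equation, as Beukers and Smyth [3] do for curves.

**Lemma 4.3.** *For $\alpha_1,\dots,\alpha_k\in\mathbb Z[\omega]$ with $B$-bit coefficients, equation (4.3) has at most $F(k)$ minimal solutions with $t_1=0$. They can be listed in time $F(k)(n+B)^{O(1)}$.*

**Proof.** The case $k=1$ is trivial. For $k\ge2$ we may assume that all $\alpha_i\ne0$. We use Section 4.1 with $r=k$, $d=0$ and $N=n$, so that $\ell=2k^3$.

Put $h=\ell!$ and find $s_0$ such that $s_0+sh$ is prime to $n$ for $0\le s<\ell$. Such an $s_0$ exists by the Chinese remainder theorem: a prime $q\le\ell$ excludes one residue modulo $q$, and a larger prime excludes at most $\ell$.

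Let $c_i(s)$ be the image of $\alpha_i$ under the automorphism $\omega\mapsto\omega^{s_0+sh}$. These values are nonzero and $\ell>R$, so the sequences are not tame. Applying the automorphisms to (4.3) shows that each solution gives a point of $V$, namely $\eta_i=\omega^{s_0t_i}$, $y_i=\omega^{ht_i}$.

By Lemma 4.2 each solution satisfies one of $F(k)$ computable congruences $h(t_i-t_j)\equiv\gamma\pmod n$. Each of these leaves at most $h$ values of $t_i-t_j$. For each value we combine the two terms into one, which preserves minimality. Induction on $k$ gives $F(k)$ candidates, and these are checked directly. □

**Lemma 4.4.** *Given $b_1,\dots,b_r:\mathbb Z_N\to\mathbb Z$ with $B$-bit values, one can find $t$ with $b_t=0$, or report that none exists, in time $F(r)(N+B)^{O(1)}$.*

**Proof.** Every Fourier coefficient of $b_t$ is conjugate to some $\hat b_t(N/n)$ with $n\mid N$. So $b_t=0$ is equivalent to one equation of the form (4.3) for each divisor $n$ of $N$.

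Apply Lemma 4.3 to all nonempty subsums of the equation for $n$. Let $\mathcal E_n$ consist of all congruences $t_i-t_j\equiv\gamma\pmod n$, $i<j$, which hold in one of the minimal solutions found. Then $|\mathcal E_n|\le G$ for a computable $G=G(r)\ge2$. Since a vanishing sum splits into minimal vanishing subsums, we have:

$(*)$ If $t$ solves the equation for $n$, and $t'$ satisfies all congruences of $\mathcal E_n$ satisfied by $t$, then $t'$ solves this equation too.

Put $Q=G^{r^2}$. For every set of at most $r^2Q$ congruences from $\bigcup_n\mathcal E_n$ we start a search tree, cut off at depth $\lfloor\log_GN\rfloor$. At a node we compute, in polynomial time, any solution $t'$ of the current congruences. If there is none, the node is abandoned. If $b_{t'}=0$, we are done. Otherwise we choose a divisor $n$ whose equation is violated by $t'$, and branch by adding one congruence from $\mathcal E_n$.

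Each tree has at most $2N$ nodes. The number of divisors of $N$ is at most $C_\delta N^\delta$ for every rational $\delta>0$, with computable $C_\delta$. Taking $\delta=1/(r^2Q)$ shows that there are at most $F(r)N$ trees.

It remains to show that the search succeeds if a solution $t$ exists. For each pair $i<j$ consider the congruences for this pair which $t$ satisfies. If there are any, choose for each prime $q\le Q$ one whose modulus contains the highest power of $q$. We follow the tree which starts with the chosen congruences.

At every unsuccessful node, $(*)$ provides a branch whose new congruence is satisfied by $t$ and violated by $t'$. Let it concern the pair $(i,j)$ and have modulus $n$. Let $N_{ij}$ be the least common multiple of the moduli already present for this pair. Since $t_i-t_j\equiv t_i'-t_j'\pmod{N_{ij}}$, the number $n$ does not divide $N_{ij}$. By our initial choice this is due to a prime larger than $Q$.

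Thus each step multiplies some $N_{ij}$ by more than $Q$. All $N_{ij}$ divide $N$, so the path reaches a successful node after at most $r^2\log_QN=\log_GN$ steps. □

### 4.3. The decomposition of the shift problem

We need the discrete uncertainty principle [11]: every nonzero function $g:\mathbb Z_N\to\mathbb C$ satisfies
$$|\operatorname{supp}g|\cdot|\operatorname{supp}\hat g|\ge N, \tag{4.4}$$
where both supports are taken in $\mathbb Z_N$.

**Theorem 4.1.** *The shift problem can be solved in time $(d+2)^{F(r)}(N+B)^{O(1)}$.*

**Proof.** For $r=1$ we check whether $a_1\ge0$. Let $r\ge2$. For each $s_0\in\{0,\dots,N-1\}$ we test whether the *window* $c_i(s)=\hat a_i(s_0+s)$, $s\in J^+$, is tame.

This takes time polynomial in $N$, $B$ and $\ell$. Indeed,
$$\ell\ge(2R+1)(2d+1), \tag{4.5}$$
so a tame window has $2d$ consecutive nonexceptional places in $J$. The values at these places determine the shortest recurrence of each $e_i$, by linear algebra over $\mathbb Q(\zeta)$ (see [16]). We try all runs of $2d$ places, continue the recurrences in both directions, and compare. In particular, the $e_i$ have values in $\mathbb Q(\zeta)$.

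*Case 1: some window is not tame.* If $t$ is a solution, then $\hat a_t$ is an exponential polynomial of order at most $d$. By (4.1) the point $\eta_i=\zeta^{s_0t_i}$, $y_i=\zeta^{t_i}$ lies in the set $V$ of this window. Lemma 4.2 gives at most $(d+2)^{F(r)}$ relations $t_i-t_j=\gamma$, one of which must hold. For each of them we merge the two functions and continue recursively.

*Case 2: all windows are tame.* By periodicity this is true for every $s_0\in\mathbb Z$. Compare two systems of exponential polynomials which belong to the same window or to consecutive windows, written as functions of the frequency $s_0+s$. The windows share at least $\ell-1$ places, of which at most $2R$ are exceptional. By (4.5) the two systems agree at $2d$ consecutive places, so they are equal by (E1).

Hence a unique system $e_1,\dots,e_r$ serves all windows. Its translate by $N$ does so as well, and therefore each $e_i$ has period $N$. Thus $e_i=\hat g_i$ for functions $g_i:\mathbb Z_N\to\mathbb Q(\zeta)$, computable in polynomial time, with
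$$\sum_i|\operatorname{supp}g_i|\le d.$$

Put $b_i=a_i-g_i$, and let $Y\subseteq\mathbb Z_N$ be the union of the supports of the $\hat b_i$. Among any $\ell$ consecutive integers, at most $R$ have their residue in $Y$. Averaging gives $|Y|\le RN/\ell$, and hence
$$4d\,|Y|<N. \tag{4.6}$$

We claim that the $g_i$ have rational values. For an automorphism $\sigma$ of $\mathbb Q(\zeta)$ we have $g_i-\sigma g_i=\sigma b_i-b_i$. This function has at most $2d$ nonzero values and at most $2|Y|$ nonzero Fourier coefficients. By (4.4) and (4.6) it is zero, which proves the claim.

Now let $t$ be a solution. Then $b_t=a_t-g_t$ has at most $2d$ nonzero values, and its Fourier transform is supported in $Y$. By the same argument,
$$b_t=0\quad\text{and}\quad g_t=a_t\ge0. \tag{4.7}$$

If all $g_i$ are nonnegative, then conversely $b_t=0$ implies $a_t\ge0$. In this situation we clear denominators and finish with Lemma 4.4.

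Otherwise fix $i$ and $x$ with $g_i(x)<0$. By (4.7) every solution satisfies $x+t_i=x'+t_j$ for some $j\ne i$ and some $x'\in\operatorname{supp}g_j$. This gives at most $d$ relations. For each of them we merge $a_i$ and $a_j$ and continue recursively.

The recursion has depth less than $r$ and at most $(d+2)^{F(r)}$ branches at each node, which proves the time bound. □

**Theorem 4.2.** *Both versions of the headway problem can be solved in time $(d+2)^{F(r)}L^{O(1)}$.*

**Proof.** By Lemma 2.1 we may assume $A\le7M(d+1)$. Let $N=A$, and let $\chi_i(x)$ be the number of $v\in P_i$ with $x-v\in\{0,\dots,z-1\}$ modulo $A$. An integer schedule has all distances at most $z$ iff $\chi_t\ge1$, and all distances at least $z$ iff $\chi_t\le1$.

Apply Theorem 4.1 to $\chi_1-1,\chi_2,\dots,\chi_r$ in the first case, and to their negatives in the second. In both cases the total sum is the slack. □

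Suppose that $d\le M^{\varepsilon(M)}$, where $\varepsilon(M)$ is computable and decreases to zero. Then $(d+2)^{F(r)}\le M$ as soon as $M$ exceeds a computable function of $r$. Together with Theorem 3.1 this gives the threshold.

**Theorem 4.3.** *Let $\varepsilon(M)$ be a computable nonincreasing sequence of positive rationals, and restrict the headway problem to $d\le M^{\varepsilon(M)}$. If $\varepsilon(M)\to0$, both versions are fixed parameter tractable in $r$. Otherwise the max min version is W[1]-hard and the min max version is W[2]-hard.*

## 5. Conclusion

For the unweighted headway problems on one circle, the exponential dependence on $r$ in (1.1) can be moved from the number of vertices to the slack. Unless FPT = W[1], it cannot be removed once the slack may be a fixed positive power of $M$. Under the same assumption, it cannot be avoided for general instances by accepting an approximation factor $M^{1-\varepsilon}$.

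The case $d=0$ concerns all criteria. After scaling rational data to integers, Theorem 4.2 shows that it is fixed parameter tractable to decide whether the polygons can be combined into a regular $M$-gon. By Theorem 3.3, an exponentially small relative deviation from regularity already makes optimization W[1]-hard.

The lower bounds apply to the weighted and the path constrained problems of [15], which contain our problem as a special case. We have not extended the algorithm to them. Moreover, our function $F$ is far too large for practical use. Since the reductions of Theorem 3.1 have $r=k+1$, a running time $F(r)(d+2)^{o(r)}L^{O(1)}$ would find $k$-cliques in time $F(k)n^{o(k)}$. We leave open whether $F(r)(d+2)^{O(r)}L^{O(1)}$ can be attained.
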